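\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{Beyond the Linear Capacity of Coded Private Information Retrieval: An Infinite Family of Exact Capacities via Folded Reed--Solomon Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the private retrieval of $P$ out of $M$ files from $N$ servers with $(N,K)$ MDS-coded storage, when $T$ servers collude, $U$ are unresponsive and $B$ are Byzantine. Let $K,T\ge2$, $N'=N-U-2B\ge K+T-1$ and $\rho=1-(1-\frac{K}{N'})(1-\frac{T-1}{N'})$. Suppose that $P\ge \frac M2$, that $T-1$ divides $N'$, and that $\gcd(K,\frac{N'}{T-1})>1$. We prove that the zero-error capacity, over all schemes and all MDS storage codes including array codes, is $\frac{N'}{N-U}(1+\rho\frac{M-P}{P})^{-1}$. It is attained with folded Reed--Solomon storage. It exceeds the recent rate of Sun and Zhang, and for $T=2$ it exceeds the rate of every linear scheme on a scalar MDS code. In particular, the capacity for $(M,N,T,K)=(2,4,2,2)$ with $P=1$ and $U=B=0$, which Sun and Jafar placed between $3/5$ and $8/13$, is $8/13$. The converse needs no divisibility condition, and it also bounds single-file retrieval for every $M$.
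\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user downloads a file from several servers and hides its index from them. For large files, efficiency is measured by the \emph{rate}, the amount of desired information per downloaded symbol. The supremum of the achievable rates is the \emph{capacity}.

In MDS-TPIR, each of $M$ files is spread over $N$ servers by an $(N,K)$ MDS code, and any $T$ servers may collude. If $K=1$ or $T=1$, the capacity is $(1+\rho_0+\cdots+\rho_0^{M-1})^{-1}$ with $\rho_0=\frac{K+T-1}{N}$~\cite{sj-pir,sj-robust,bu-coded}. Freij-Hollanti et al.~\cite{fghk} conjectured this expression in general, and Holzbaur et al.~\cite{holzbaur} proved it as an upper bound for linear schemes of full support-rank. Sun and Jafar~\cite{sj-mds} refuted the conjecture with a scheme of rate $3/5$ for $(M,N,T,K)=(2,4,2,2)$. They showed that no linear scheme on their storage code does better. Their bound for arbitrary schemes was $8/13$, and they left the gap open. Sun, Tao, Xu and Zhang~\cite{squeeze} extended the scheme to $(2,N,2,K)$ with $N\ge K+2$. On generalized Reed--Solomon (GRS) storage they reached the rate $\frac{N^2-N}{N^2+KN-2K}$, which they proved to be the linear capacity for $K=2$. To our knowledge, the unrestricted capacity for $2\le K,T<N$ has been published only for $(2,N,T,N-1)$ and $(2,4,3,2)$~\cite{sj-mds}. All of these cases have $N<K+T$.

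A system may also have $U$ robust (unresponsive) servers and $B$ Byzantine servers~\cite{sj-robust,bu-byz,tajeddine}, and the user may want $P$ files at once~\cite{bu-multi,zhang-ge}. Sun and Zhang~\cite{source} recently studied this model, called U-B-MDS-TPIR, for GRS storage. Put $N'=N-U-2B$ and $\rho_0=\frac{K+T-1}{N'}$. For $N'\ge KT$ they achieved the single-file and multi-file rates
\begin{align}\label{eq:source}
\frac{N'}{N-U}\bigl(1+\rho_0+\cdots+\rho_0^{M-1}\bigr)^{-1}
\qquad\text{and}\qquad
\frac{N'}{N-U}\Bigl(1+\rho_0\frac{M-P}{P}\Bigr)^{-1}.
\end{align}
They proved the first optimal among linear, full support-rank schemes, and the second optimal when $P\ge \frac M2$ and $\min(K,T)=1$. They asked for the capacity when $K,T\ge2$ and the schemes are unrestricted.

In this paper we bound how far \eqref{eq:source} can be improved, and we attain the bound for infinitely many $N'$ for each pair $K,T\ge2$. Assume $N'\ge K+T-1$ and define
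\begin{align}\label{eq:rho}
\rho=1-\Bigl(1-\frac{K}{N'}\Bigr)\Bigl(1-\frac{T-1}{N'}\Bigr)=\rho_0-\frac{K(T-1)}{N'^2}.
\end{align}
Our results are the following.
\begin{itemize}
\item If $P\ge\frac M2$, $(T-1)\mid N'$ and $\gcd(K,\frac{N'}{T-1})>1$, then the capacity over all MDS storage codes is the second expression in \eqref{eq:source} with $\rho$ in place of $\rho_0$ (Theorem~\ref{thm:main}). Every multiple $N'$ of $K(T-1)$ satisfies both arithmetic conditions. For $T=2$ they reduce to $\gcd(K,N')>1$. The smallest case gives the capacity $8/13$ for $(2,4,2,2)$.
\item No scheme on any MDS code can replace $\rho_0$ by a number below $\rho$, either for $P=1$ or for $P\ge\frac M2$ (Theorem~\ref{thm:converse}). This needs neither arithmetic condition.
\item For $T=2$, linear schemes on scalar MDS codes fall strictly short of the capacities above (Theorem~\ref{thm:linear}). There is even a $[4,2]$ GRS code on which the two-file capacity is $8/13$ and the linear capacity is at most $3/5$ (Corollary~\ref{cor:grs}).
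\end{itemize}

\begin{table}[h]
\centering
\caption{Optimal rates for $M=2$, $P=1$ and $U=B=0$.}
\begin{tabular}{|c|c|c|c|}
\hline
$(N,T,K)$ & Linear, full support-rank & Linear, scalar MDS storage & Unrestricted (this paper)\\
\hline
$(4,2,2)$ & $4/7$ & $3/5$ & $8/13$\\
$(6,2,2)$ & $2/3$ & $15/22$ & $9/13$\\
$(6,2,3)$ & $3/5$ & $5/8$ & $12/19$\\
\hline
\end{tabular}
\end{table}

Our scheme follows the pattern of~\cite{sj-mds,squeeze}. Two families of query vectors look alike to any $T$ servers, but only one of them produces redundant answers. We use exterior powers, which appear in~\cite{squeeze} in an $\epsilon$-error scheme for $T\ge3$, and we mix the files by an MDS matrix as in~\cite{bu-multi,zhang-ge,source}. The new ingredient is to give each server several evaluation points, as in a folded Reed--Solomon code~\cite{folded}, and to disguise Lagrange bases as Vandermonde vectors. The converse uses an entropic analogue of the Harder--Narasimhan filtration~\cite{hn} together with the copying trick of Zhang and Yeung~\cite{zy}.

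\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\bnu_r(x)=(1,x,\dots,x^{r-1})^\top$. A set in a subscript or superscript denotes the corresponding tuple, and $X\sim Y$ means equality in distribution. Random variables take finitely many values. Throughout,
\[
K,T\ge2,\qquad 1\le P<M,\qquad \tau=T-1,\qquad N'=N-U-2B\ge K+\tau,
\]
and $\rho$ is given by \eqref{eq:rho}.

\subsection{Problem setting of U-B-MDS-TPIR}
The files $W^{[1]},\dots,W^{[M]}$ are independent and uniform on $\F_q^L$, and entropies are in $q$-ary units. Server $n$ holds a function $W_n^{[m]}$ of each file $W^{[m]}$, where
\[
[\text{MDS}]\qquad H(W_n^{[m]})=L/K,\qquad H(W^{[m]}\mid W_{\mathcal K}^{[m]})=0\quad\text{whenever }|\mathcal K|=K .
\]
As in~\cite{sj-mds}, nothing else is required of the storage code. We call the code \emph{scalar} if each file is an $\frac LK\times K$ matrix and $W_n^{[m]}=W^{[m]}\mathbf g_n$ for some $\mathbf g_n\in\F_q^K$. GRS codes are scalar. Let $W$ denote all the files and $W_n$ the whole content of server $n$. By [MDS], any $K$ of the $W_n$ are independent, and they remain so given any set of files.

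To request $\cP\subseteq[M]$ with $|\cP|=P$, the user draws queries $Q^{[\cP]}=(Q_1^{[\cP]},\dots,Q_N^{[\cP]})$ independently of $W$, subject to
\[
[\text{Privacy}]\qquad Q_\cT^{[\cP]}\sim Q_\cT^{[\cP']}\quad\text{for all requests $\cP,\cP'$ and all }|\cT|=T .
\]
The truthful answer $A_n^{[\cP]}$ is a fixed function of $(Q_n^{[\cP]},W_n)$. Some $U$ servers send nothing, and $B$ others replace their answers arbitrarily. The scheme is \emph{correct} if the user always recovers $W^{[\cP]}$. As in~\cite{source}, its rate is
\[
R=\frac{PL}{D},\qquad D=\max_{|\mathcal U|=U}\ \sum_{n\notin\mathcal U}H(A_n^{[\cP]}).
\]
By privacy, $D$ does not depend on $\cP$. The capacity $C$ is the supremum of $R$ over $q$, $L$, the storage code, and all correct private schemes. A scheme is \emph{linear} if, for each query, the answer is an $\F_q$-linear function of $W_n$.

\subsection{Preparations}
\begin{lemma}\label{lem:reduce}
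A scheme is correct if and only if, for every $\cI\subseteq[N]$ with $|\cI|=N'$, the queries and the truthful answers $A_\cI^{[\cP]}$ determine $W^{[\cP]}$.
\end{lemma}
\begin{IEEEproof}
Necessity is~\cite[Lemma IV.1 and Section V-D]{source}, following~\cite{bu-byz,holzbaur}. For sufficiency, suppose that two databases each explain the $N-U$ received answers with at most $B$ errors. Their truthful answers agree on at least $N'$ servers, so their desired files coincide.
\end{IEEEproof}

\begin{definition}[Folded Reed--Solomon code~\cite{folded}]\label{def:folded}
Let $\gamma$ be a primitive element of $\F_q$, where $q>sN$. Put
\[
\Gamma=\{1,\gamma,\dots,\gamma^{s-1}\},\qquad a_n=\gamma^{s(n-1)},\qquad \cE_n=a_n\Gamma,\qquad \cE_\cI=\bigcup_{n\in\cI}\cE_n .
\]
A polynomial of degree less than $sK$ is encoded by giving server $n$ its values on $\cE_n$. The sets $\cE_n$ are disjoint, so this code satisfies {\rm[MDS]}.
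\end{definition}

An alternating $k$-form $\omega$ on $\F_q^r$ is a $k$-linear function that vanishes whenever two arguments are equal. It has $\binom rk$ coefficients. For $\mathbf v\neq\mathbf 0$, the contraction $\omega(\mathbf v,\cdot,\dots,\cdot)$ is an alternating $(k-1)$-form on $\F_q^r/\F_q\mathbf v$, so it has $\binom{r-1}{k-1}$ coefficients. For $k=1$ it is simply an inner product.

\section{The folded scheme with robust and Byzantine servers}\label{sec:scheme}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K,T\ge2$, $\frac M2\le P<M$ and $N'=N-U-2B\ge K+T-1$. If $T-1$ divides $N'$ and $\gcd(K,\frac{N'}{T-1})>1$, then
\[
C=\frac{N'}{N-U}\Bigl(1+\rho\,\frac{M-P}{P}\Bigr)^{-1}.
\]
This rate is attained with folded Reed--Solomon storage over every sufficiently large field.
\end{theorem}

This section proves achievability, and Section~\ref{sec:converse} proves the converse. We begin with the smallest case.

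\subsection{An illustrative example for $(U,B,M,N,T,K)=(0,0,2,4,2,2)$}\label{sec:example}
Take $q=11$, $\gamma=2$ and $s=2$, so that
\[
\cE_1=\{1,2\},\qquad \cE_2=\{4,8\},\qquad \cE_3=\{5,10\},\qquad \cE_4=\{9,7\}.
\]
File $m$ is a pair $\mathbf w^{[m]}(x)$ of polynomials of degree at most $3$, so $L=8$. Server $n$ stores its values on $\cE_n$. For $t\in\cE_n$, let $\bar t$ be the other point of $\cE_n$.

Suppose that $W^{[1]}$ is desired. The user draws independent uniform invertible $2\times 2$ matrices $S^{[1]},S^{[2]}$. For each point $t$, the server holding $t$ receives
\[
\mathbf q_t^{[1]}\propto S^{[1]}(1,\bar t\,)^\top,\qquad \mathbf q_t^{[2]}\propto S^{[2]}(1,t)^\top,
\]
each scaled so that its first nonzero entry is $1$. The server computes $y_t^{[m]}=\langle\mathbf q_t^{[m]},\mathbf w^{[m]}(t)\rangle$. At five fixed points both $y_t^{[1]}$ and $y_t^{[2]}$ are returned. At the other three only their sum is returned. The download is $13$ symbols.

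For privacy, consider two servers with points $t,\bar t$ and $u,\bar u$. The quadruples $(t,\bar t,u,\bar u)$ and $(\bar t,t,\bar u,u)$ have the same cross-ratio, so a projective transformation carries one to the other. The uniform matrix $S^{[m]}$ absorbs this transformation. Hence the two servers see the same distribution for a desired file as for an undesired one.

For correctness, note that the user knows all scaling factors. After rescaling, the symbols $y_t^{[2]}$ are values of one polynomial of degree at most $4$. Five of them determine the rest, so the user obtains all eight $y_t^{[1]}$. Write $(f_0,f_1)=(\mathbf w^{[1]})^\top S^{[1]}$. We must show that $f_0(t)+\bar tf_1(t)=0$ at all eight points forces $f_0=f_1=0$. In that case the polynomials
\[
f_0(x)+2xf_1(x)\qquad\text{and}\qquad f_0(2x)+xf_1(2x)
\]
have degree at most $4$, vanish at $1,4,5,9$, and agree at $0$. So they are equal. Their coefficients of $x^4$ are $2c$ and $8c$, where $c$ is the coefficient of $x^3$ in $f_1$. Thus $c=0$, and both polynomials vanish. This gives $f_0=-2xf_1=-\frac12xf_1$, so $f_0=f_1=0$. The rate is $8/13$.

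\subsection{General achievable scheme}
Let $\mu=N'/\tau$ and write $K/\mu=k/s$ in lowest terms. The condition $\gcd(K,\mu)>1$ says exactly that $s<\mu$. Put
\[
r=\tau s,\qquad J=sN'=r\mu,\qquad b=\binom{r-1}{k-1},\qquad \Delta=sK+r-k .
\]
Then $1\le k<r$, and
\begin{align}\label{eq:param}
sK=k\mu,\qquad sK\binom rk=Jb,\qquad \frac{\Delta}{J}=\rho<1 .
\end{align}
Let $q$ be sufficiently large. In particular take $q>s\mu N$, so that $a_1^\mu,\dots,a_N^\mu$ are distinct and $\gamma$ has order greater than $\mu$.

\begin{itemize}
\item \emph{Storage.} A file consists of $J$ stripes. A stripe is an alternating $k$-form $\omega(x)$ on $\F_q^r$ whose coefficients are polynomials of degree less than $sK$. Server $n$ stores $\omega(t)$ for $t\in\cE_n$. By \eqref{eq:param}, $L=J^2b$.

\item \emph{Two families of vectors.} For $t\in\cE_n$, let $\boldsymbol\pi_t\in\F_q^s$ be the coefficient vector of the polynomial of degree less than $s$ that is $1$ at $t$ and $0$ on the rest of $\cE_n$. Define vectors in $\F_q^r$ by
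\[
\mathbf u_t=\bnu_r(t),\qquad \mathbf v_t=\bnu_\tau(a_n^\mu)\otimes\boldsymbol\pi_t .
\]

\item \emph{Queries.} The user draws independent uniform invertible $r\times r$ matrices $S^{[1]},\dots,S^{[M]}$. Let $\mathbf q_t^{[m]}$ be $S^{[m]}\mathbf v_t$ for $m\in\cP$ and $S^{[m]}\mathbf u_t$ for $m\notin\cP$, scaled so that its first nonzero entry is $1$. Server $n$ receives $\mathbf q_t^{[m]}$ for all $t\in\cE_n$ and $m\in[M]$.

\item \emph{Public matrices.} Fix a $P\times M$ matrix $\mathbf D$ in which any $P$ columns are independent. For each point $t$, fix an invertible $J\times J$ matrix $\mathbf C_t$ as in Lemma~\ref{lem:mix} below. Let $\mathbf C_t'$ consist of its first $\Delta$ rows and $\mathbf C_t''$ of its other rows.

\item \emph{Answers.} For $t\in\cE_n$ and each stripe $\omega$ of file $m$, server $n$ computes the $b$ coefficients of $\omega(t)(\mathbf q_t^{[m]},\cdot,\dots,\cdot)$ in a basis that depends only on $\mathbf q_t^{[m]}$. These form a $J\times b$ matrix $\mathbf Y_t^{[m]}$ with one row per stripe. The server returns
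\begin{align}\label{eq:answer}
\mathbf C_t'\mathbf Y_t^{[m]}\quad(m\in[M]),\qquad\qquad \sum_{m=1}^M D_{i,m}\mathbf C_t''\mathbf Y_t^{[m]}\quad(i\in[P]).
\end{align}
\end{itemize}

\subsection{Correctness, privacy and rate}
We first choose the matrices $\mathbf C_t$. The argument is the cyclic assignment used in~\cite[Lemma III.2]{source}.

\begin{lemma}\label{lem:mix}
For large $q$ there are invertible matrices $\mathbf C_t$ with the following property. For every $|\cI|=N'$, a vector $\mathbf g(x)\in\F_q[x]^J$ of degree less than $\Delta$ is determined by the values $\mathbf C_t'\mathbf g(t)$, $t\in\cE_\cI$.
\end{lemma}
\begin{IEEEproof}
For fixed $\cI$ this is a square linear system of order $J\Delta$. List $\cE_\cI$ as $t_1,\dots,t_J$, and let $\mathbf C_{t_j}'$ select the coordinates $j,\dots,j+\Delta-1$ modulo $J$. Every coordinate of $\mathbf g$ is then seen at $\Delta$ distinct points. So the determinant of the system is a nonzero polynomial in the entries of the $\mathbf C_t$. Multiply these determinants over all $\cI$, and multiply by all $\det\mathbf C_t$. The product is nonzero and has degree bounded independently of $q$, so it takes a nonzero value when $q$ is large.
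\end{IEEEproof}

The next lemma shows that $T$ servers cannot tell the two families apart.

\begin{lemma}\label{lem:local}
For every $|\cT|=T$ there is an invertible matrix $\mathbf G$ such that $\mathbf G\mathbf u_t$ is a nonzero multiple of $\mathbf v_t$ for all $t\in\cE_\cT$.
\end{lemma}
\begin{IEEEproof}
The set $\cE_\cT$ has $r+s$ points. Put $\alpha_t=\prod_{t'\in\cE_\cT\setminus\{t\}}(t-t')^{-1}$. By Lagrange interpolation, $\sum_t\alpha_tF(t)=0$ whenever $\deg F\le r+s-2$. Hence
\[
\sum_{t\in\cE_\cT}f(t)\,\alpha_t\mathbf u_t=\mathbf 0\qquad\text{whenever }\deg f<s .
\]
Any $\tau$ of the $\tau+1$ vectors $\bnu_\tau(a_n^\mu)$, $n\in\cT$, are independent. So $\sum_{n\in\cT}\beta_n\bnu_\tau(a_n^\mu)=\mathbf 0$ for some $\beta_n$, all nonzero. If $\deg f<s$, then $\sum_{t\in\cE_n}f(t)\boldsymbol\pi_t$ is the coefficient vector of $f$, which does not depend on $n$. Hence
\[
\sum_{n\in\cT}\sum_{t\in\cE_n}f(t)\,\beta_n\mathbf v_t=\mathbf 0\qquad\text{whenever }\deg f<s .
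\]
Both families $(\alpha_t\mathbf u_t)$ and $(\beta_n\mathbf v_t)$ span $\F_q^r$, so each has an $s$-dimensional space of linear relations. We have shown that these spaces coincide. Thus an invertible linear map sends the first family to the second.
\end{IEEEproof}

On $N'$ servers the two families behave differently. The vectors $\bnu_\mu(t)\otimes\mathbf u_t$ span only $\mu+r-1$ dimensions, while the following holds for the $\mathbf v_t$. This is the only place where we need $s<\mu$.

\begin{lemma}\label{lem:basis}
For every $|\cI|=N'$, the vectors $\bnu_\mu(t)\otimes\mathbf v_t$, $t\in\cE_\cI$, form a basis of $\F_q^{J}$.
\end{lemma}
\begin{IEEEproof}
Write $\prod_{z\in\Gamma}(x-z)=\sum_{l=0}^sp_lx^{s-l}$. By the Gaussian binomial theorem,
\[
p_l=(-1)^l\gamma^{\binom l2}\prod_{i=1}^{l}\frac{1-\gamma^{s-i+1}}{1-\gamma^i}\neq0 .
\]
For $z\in\Gamma$ we have $\prod_{z'\in\Gamma\setminus\{z\}}(x-az')=\sum_{j=0}^{s-1}c_j(z)a^jx^{s-1-j}$, where
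\[
c_j(z)=\sum_{l=0}^{j}p_lz^{j-l}=-\sum_{l=j+1}^{s}p_lz^{j-l}.
\]
Let $t=a_nz$. Up to a common nonzero factor, the entries of $\bnu_\mu(t)\otimes\mathbf v_t$ are $(a_nz)^ea_n^{\mu e'}a_n^jc_j(z)$ with $0\le e<\mu$, $0\le e'<\tau$ and $0\le j<s$. Index them by $j$ and $\kappa=\mu e'+e$. It suffices to prove that if
\[
G(a,z)=\sum_{\kappa=0}^{N'-1}\sum_{j=0}^{s-1}f_{\kappa,j}\,a^{\kappa+j}z^{\kappa\bmod\mu}c_j(z)
\]
vanishes at $(a_n,z)$ for all $n\in\cI$ and $z\in\Gamma$, then all $f_{\kappa,j}$ are zero.

Regard $G$ as a polynomial in $a$ whose coefficients are functions on $\Gamma$. The coefficient of $a^d$ is
\begin{align}\label{eq:Gd}
G_d=\sum_{j:\ 0\le d-j<N'}f_{d-j,j}\,\phi_{d\bmod\mu,\,j},
\qquad
\phi_{i,j}(z)=z^{(i-j)\bmod\mu}c_j(z)=
\begin{cases}
\sum_{l=0}^jp_lz^{i-l},&j\le i,\\[2pt]
-\sum_{l=j+1}^sp_lz^{\mu+i-l},&j>i.
\end{cases}
\end{align}
Any $s$ of the monomials $1,z,\dots,z^{\mu-1}$ are independent on $\Gamma$, since their values form a Vandermonde matrix in distinct powers of $\gamma$. For $0\le i\le s-2$ put
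\[
\mathcal L_i=\operatorname{span}\{1,z,\dots,z^i\},\qquad \mathcal H_i=\operatorname{span}\{z^{\mu-s+i},\dots,z^{\mu-2}\}.
\]
As $\mu>s$, the $s$ monomials listed here are distinct. Therefore $\mathcal L_i\cap\mathcal H_i=0$.

We first show that $G=0$. Let $\Pi(a)=\prod_{n\in\cI}(a-a_n)$. Since $\deg_aG\le N'+s-2$, we can write $G=\Pi(a)\sum_{i=0}^{s-2}g_ia^i$, where the $g_i$ are functions on $\Gamma$. By \eqref{eq:Gd}, $G_i\in\mathcal L_i$ and $G_{N'+i}\in\mathcal H_i$ for $0\le i\le s-2$. The spaces $\mathcal L_i$ increase with $i$ and $\Pi(0)\ne0$, so induction on $i$ gives $g_i\in\mathcal L_i$. The spaces $\mathcal H_i$ decrease with $i$ and $\Pi$ is monic, so downward induction gives $g_i\in\mathcal H_i$. Thus every $g_i$ is zero.

It remains to see that $\phi_{i,0},\dots,\phi_{i,s-1}$ are independent for each $0\le i<\mu$. Their expansions in \eqref{eq:Gd} are triangular, with nonzero diagonal entries $\pm p_l$. If $i\le s-2$, those with $j\le i$ form a basis of $\mathcal L_i$, and the others form a basis of $\mathcal H_i$. If $i\ge s-1$, they form a basis of $\operatorname{span}\{z^{i-s+1},\dots,z^i\}$. In both cases they are independent, so $G=0$ forces all $f_{\kappa,j}=0$.
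\end{IEEEproof}

\begin{lemma}\label{lem:decode}
For every $|\cI|=N'$, a stripe $\omega(x)$ is determined by the contractions $\omega(t)(\mathbf v_t,\cdot,\dots,\cdot)$, $t\in\cE_\cI$.
\end{lemma}
\begin{IEEEproof}
By linearity, assume that all these contractions vanish. By Lemma~\ref{lem:basis}, a vector $\mathbf f(x)\in\F_q[x]^r$ of degree less than $\mu$ can be chosen with arbitrary values $\langle\mathbf f(t),\mathbf v_t\rangle$, $t\in\cE_\cI$. Applying this row by row gives an $r\times r$ polynomial matrix
\[
\Phi(x)=x^\mu I+(\text{terms of lower degree}),\qquad \Phi(t)\mathbf v_t=\mathbf 0\quad(t\in\cE_\cI).
\]
Its determinant is monic of degree $r\mu=|\cE_\cI|$, so it equals $\prod_{t\in\cE_\cI}(x-t)$. These zeros are simple, so $\ker\Phi(t)=\F_q\mathbf v_t$.

Let $\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_r$ be the columns of $\Phi(x)^{-1}$. Their entries are rational functions of degree at most $-\mu$. Their only poles are simple poles at points $t\in\cE_\cI$, with residues in $\ker\Phi(t)$. Thus at such a point, $\boldsymbol\varphi_j$ is a constant multiple of $\mathbf v_t/(x-t)$ plus a vector that is regular at $t$.

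Consider the rational function $\omega(x)(\boldsymbol\varphi_{j_1},\dots,\boldsymbol\varphi_{j_k})$ and expand it at $t$ by multilinearity. Terms in which $\mathbf v_t$ occurs at least twice vanish because $\omega$ is alternating. Terms in which it occurs once are regular because the contraction vanishes at $t$. So the function is a polynomial. Its degree is at most $sK-1-k\mu=-1$, so it is zero. Since the $\boldsymbol\varphi_j$ form a basis of $\F_q(x)^r$, we get $\omega=0$.
\end{IEEEproof}

\subsubsection{Correctness}
By Lemma~\ref{lem:reduce}, it suffices to decode from the truthful answers of a set $\cI$ of $N'$ servers.

Let $m\notin\cP$, let $S=S^{[m]}$, and let $\omega$ be a stripe of file $m$. Since $\omega$ is alternating, we can write
\[
\omega(x)\bigl(S\bnu_r(x),S\bnu_r(x_2),\dots,S\bnu_r(x_k)\bigr)=g(x;x_2,\dots,x_k)\prod_{j=2}^k(x_j-x)
\]
for a polynomial $g$ with
\[
\deg_xg\le(sK-1)+(r-1)-(k-1)=\Delta-1 .
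\]
The row of $\mathbf Y_t^{[m]}$ belonging to $\omega$ is sent to $g(t;x_2,\dots,x_k)$ by an injective linear map. This map depends only on $S$ and $t$, so it is known to the user and is the same for all stripes. Let $\mathbf g$ be the vector of the polynomials $g$ over the $J$ stripes. From $\mathbf C_t'\mathbf Y_t^{[m]}$ the user computes $\mathbf C_t'\mathbf g(t;x_2,\dots,x_k)$. Lemma~\ref{lem:mix}, applied to the coefficient of each monomial in $x_2,\dots,x_k$, then yields $\mathbf g$ and hence every $\mathbf Y_t^{[m]}$.

The user now removes the undesired files from the sums in \eqref{eq:answer} and inverts the columns of $\mathbf D$ indexed by $\cP$. For $m\in\cP$ and $t\in\cE_\cI$ this gives $\mathbf C_t''\mathbf Y_t^{[m]}$. Together with $\mathbf C_t'\mathbf Y_t^{[m]}$, it gives $\mathbf Y_t^{[m]}$. Lemma~\ref{lem:decode}, applied to $\omega(x)(S^{[m]}\cdot,\dots,S^{[m]}\cdot)$, recovers every stripe $\omega$ of file $m$.

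\subsubsection{Privacy}
Fix $|\cT|=T$ and take $\mathbf G$ from Lemma~\ref{lem:local}. For $t\in\cE_\cT$, the vectors $S^{[m]}\mathbf v_t$ and $S^{[m]}\mathbf G\mathbf u_t$ are equal after scaling. Also $S^{[m]}\mathbf G\sim S^{[m]}$. So the distribution of $(\mathbf q_t^{[m]})_{t\in\cE_\cT}$ does not depend on whether $m\in\cP$. These tuples are independent for different $m$, which proves privacy.

\subsubsection{Rate}
Each of the $N-U$ responding servers sends $sb\bigl(M\Delta+P(J-\Delta)\bigr)$ symbols. By \eqref{eq:param},
\[
R\ge\frac{PJ^2b}{(N-U)\,sb\,\bigl(PJ+(M-P)\Delta\bigr)}=\frac{N'}{N-U}\Bigl(1+\rho\,\frac{M-P}{P}\Bigr)^{-1}.
\]

\section{Converse bound}\label{sec:converse}
\begin{theorem}\label{thm:converse}
Let $K,T\ge2$ and $N'\ge K+T-1$. On any storage code satisfying {\rm[MDS]}, every correct private scheme has
\[
R\le\frac{N'}{N-U}\bigl(1+\rho+\cdots+\rho^{M-1}\bigr)^{-1}\quad\text{if }P=1,
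\qquad
R\le\frac{N'}{N-U}\Bigl(1+\rho\,\frac{M-P}{P}\Bigr)^{-1}\quad\text{if }P\ge\frac M2 .
\]
\end{theorem}

Fix a set $\cI$ of $N'$ servers. For a request $\cP$ and a set $\cF\subseteq[M]$, define
\[
h(\cP\mid\cF)=H\bigl(A_\cI^{[\cP]}\mid W^{[\cF]},Q^{[\cP]}\bigr).
\]

\begin{lemma}\label{lem:key}
For all requests $\cP,\cP'$ and all $\cF\subseteq[M]$, we have $h(\cP\mid\cF)\ge\rho\,h(\cP'\mid\cF)$.
\end{lemma}

To prove this, we condition on the queries and answers of $T-1$ servers. We then reveal the files in stages, starting with the information that is most widely shared among the other servers. The stages do not depend on the request, so privacy can still be applied to one more server at each stage.

\begin{IEEEproof}
Write $(Q,A)$ and $(Q',A')$ for the queries and the answers of $\cI$ under $\cP$ and $\cP'$. Put $y=h(\cP\mid\cF)$ and $x=h(\cP'\mid\cF)$. Fix $\cS\subset\cI$ with $|\cS|=\tau$, and let $\E_j$ denote the average over the $N'-\tau\ge K$ servers $j\in\cI\setminus\cS$. Define
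\[
Z_0=(W^{[\cF]},Q_\cS,A_\cS),\qquad h_\cS=H(A_\cS\mid W^{[\cF]},Q_\cS)=I(Z_0;W\mid W^{[\cF]}).
\]
By privacy, the law of $(W,Z_0)$ is the same under both requests. Put
\[
\theta=\tau/N',\qquad \lambda_0=\max(K-\tau,0),\qquad \lambda^*=K(1-\theta^2)>\lambda_0 .
\]
Fix an integer $\ell\ge1$ and a real $\eta>0$. Let $\delta=(\lambda^*-\lambda_0)/\ell$ and $\lambda_i=\lambda_0+i\delta$.

\emph{Step 1: the stages.} For random variables $V,Z$ jointly distributed with $W$, let
\[
\Psi_i(V\mid Z)=\lambda_i\,\E_jI(V;W_j\mid Z)-I(V;W\mid Z).
\]
For $i=1,\dots,\ell$ in turn, consider the supremum of $\Psi_i(V\mid Z_{i-1})$ over all $V$ jointly distributed with $(W,Z_{i-1})$. It is finite, and a constant $V$ gives the value $0$. Choose $V_i$ whose value is nonnegative and within $\eta$ of the supremum. Put $Z_i=(Z_{i-1},V_i)$. The chain rule gives $\Psi_i((V_i,V)\mid Z_{i-1})=\Psi_i(V_i\mid Z_{i-1})+\Psi_i(V\mid Z_i)$, so
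\begin{align}\label{eq:stable}
I(V;W\mid Z_i)\ge\lambda_i\,\E_jI(V;W_j\mid Z_i)-\eta\qquad\text{for every }V .
\end{align}
This also holds for $i=0$, because any $\lambda_0$ of the $W_j$ with $j\notin\cS$ are independent given $Z_0$.

Let $w_i=I(V_i;W\mid Z_{i-1})$. By the choice of $V_i$, we have $w_i/\lambda_i\le\E_jI(V_i;W_j\mid Z_{i-1})$. Any $K$ of the $W_j$ are independent given $W^{[\cF]}$. Hence
\begin{align}\label{eq:budget}
K\sum_{i=1}^\ell\frac{w_i}{\lambda_i}\le K\,\E_jI(Z_\ell;W_j\mid W^{[\cF]})\le I(Z_\ell;W\mid W^{[\cF]})=h_\cS+\sum_{i=1}^\ell w_i .
\end{align}

Now extend $Q_\cS$ to $Q$ and to $Q'$ according to their conditional laws, using fresh randomness. Then $(W,Q)$ and $(W,Q')$ have the laws prescribed by the scheme, and $(Q,Q')$ is independent of $(W,Z_\ell)$ given $Q_\cS$. Put $Z_{\ell+1}=(Z_\ell,W)$ and
\[
u_i=\E_jH(A_j\mid Z_i,Q)=\E_jH(A_j\mid Z_i,Q_j).
\]
Privacy for $\cS\cup\{j\}$ gives $(W,Z_i,Q_j)\sim(W,Z_i,Q_j')$. So we also have $u_i=\E_jH(A_j'\mid Z_i,Q')$.

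\emph{Step 2: the request $\cP$.} Fix $0\le i\le\ell$. Draw $\widetilde Z$ from the conditional law of $Z_{i+1}$ given $(A,Z_i,Q)$, using fresh randomness. Apply \eqref{eq:stable} to $V=(Q,\widetilde Z)$. Since $A$ is a function of $(W,Q)$ and $A_j$ is a function of $(W_j,Q)$,
\begin{align*}
I(V;W\mid Z_i)&=I(\widetilde Z;A\mid Z_i,Q)=I(Z_{i+1};A\mid Z_i,Q),\\
I(V;W_j\mid Z_i)&\ge I(\widetilde Z;A_j\mid Z_i,Q)=I(Z_{i+1};A_j\mid Z_i,Q).
\end{align*}
Therefore $I(Z_{i+1};A\mid Z_i,Q)\ge\lambda_i(u_i-u_{i+1})-\eta$. The left sides sum to $H(A\mid Z_0,Q)=y-h_\cS$, and $u_{\ell+1}=0$. Thus
\begin{align}\label{eq:y}
y\ge h_\cS+\lambda_0u_0+\delta\sum_{i=1}^\ell u_i-(\ell+1)\eta .
\end{align}

\emph{Step 3: the request $\cP'$.} For $0\le i\le\ell$, subadditivity gives
\begin{align}\label{eq:u}
(N'-\tau)u_i\ge H(A'\mid Z_i,Q')\ge H(A'\mid Z_0,Q')-I(Z_i;W\mid Z_0)=x-h_\cS-(w_1+\cdots+w_i).
\end{align}
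Summing over $i\ge 1$,
\begin{align}\label{eq:sumu}
(N'-\tau)\,\delta\sum_{i=1}^\ell u_i\ge(\lambda^*-\lambda_0)(x-h_\cS)-\sum_{i=1}^\ell(\lambda^*-\lambda_i+\delta)w_i .
\end{align}
For $\lambda>0$ we have the identity
\[
K(1-\theta)^2\Bigl(\frac K\lambda-1\Bigr)-(\lambda^*-\lambda)=\frac{\bigl(\lambda-K(1-\theta)\bigr)^2}{\lambda}\ge0 .
\]
By this and \eqref{eq:budget}, the last sum in \eqref{eq:sumu} is at most $K(1-\theta)^2h_\cS+\delta H(W)$. Substitute into \eqref{eq:y}, let $\eta\to0$, and then let $\ell\to\infty$. Using $N'-\tau=N'(1-\theta)$ and $\rho=\frac K{N'}(1-\theta)+\theta$, we obtain
\begin{align}\label{eq:final}
y\ge\rho x+\Bigl(1-\frac{2K}{N'}\Bigr)(h_\cS-\theta x)+\lambda_0\Bigl(u_0-\frac{x-h_\cS}{N'-\tau}\Bigr).
\end{align}

\emph{Step 4: averaging over $\cS$.} The last term of \eqref{eq:final} is nonnegative by \eqref{eq:u}. We have $h_\cS=H(A_\cS'\mid W^{[\cF]},Q')$, so Han's inequality~\cite{cover} shows that the average of $h_\cS$ is at least $\theta x$. This proves the lemma if $2K\le N'$.

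If $2K>N'$, then $\tau\le N'-K<K$. So any $T$ of the $A_n'$ are independent given $(W^{[\cF]},Q')$. Let $d$ be the average of $H(A_n'\mid W^{[\cF]},Q')$ over $n\in\cI$, and put $e=d-x/N'\ge0$. The averages of $h_\cS$ and $u_0$ are $\tau d$ and $d$. The average of \eqref{eq:final} is therefore
\[
y\ge\rho x-(2K-N')\,\theta e+\frac{(K-\tau)\,e}{1-\theta}.
\]
Since $2K-N'\le K-\tau$, the right side is at least $\rho x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:key}, for all $\cP,\cP',\cF$,
\[
h(\cP\mid\cF)=|\cP\setminus\cF|L+h(\cP\mid\cF\cup\cP)\ge|\cP\setminus\cF|L+\rho\,h(\cP'\mid\cF\cup\cP).
\]
If $P=1$, iterate this over the requests $\{1\},\dots,\{M\}$ to get $h(\{1\}\mid\emptyset)\ge L(1+\rho+\cdots+\rho^{M-1})$. If $P\ge\frac M2$, choose $\cP'\supseteq[M]\setminus\cP$ to get $h(\cP\mid\emptyset)\ge PL+\rho(M-P)L$. In either case $\sum_{n\in\cI}H(A_n^{[\cP]})\ge h(\cP\mid\emptyset)$. Finally, as in~\cite{source}, average over all $N'$-subsets $\cI$ of a fixed set of $N-U$ servers. The average of the left side is at most $\frac{N'}{N-U}D$, and both bounds follow.
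\end{IEEEproof}

Together with Section~\ref{sec:scheme}, this proves Theorem~\ref{thm:main}.

\section{Separation from linear schemes on scalar codes}
Our scheme is linear, but its storage code is not scalar. For $T=2$ we show that a scheme attaining the capacity in Theorem~\ref{thm:main} cannot be both linear and on scalar storage. For $M=K=2$ and $U=B=0$ on GRS storage, the following bound is due to~\cite{sj-mds,squeeze}.

\begin{theorem}\label{thm:linear}
Let $T=2$, $P\ge\frac M2$ and $N'\ge K+1$. Every correct private $\F_q$-linear scheme on a scalar MDS code over $\F_q$ satisfies
\[
R\le\frac{N'}{N-U}\Bigl(1+\rho_{\rm lin}\frac{M-P}{P}\Bigr)^{-1},
\qquad
\rho_{\rm lin}=1-\Bigl(1-\frac K{N'}\Bigr)\Bigl(1-\frac1{N'-1}\Bigr)>\rho .
\]
\end{theorem}
\begin{IEEEproof}
Fix $\cI$ and $\cP$, and condition on $W^{[\cP]}$. Stack the other files into a uniform matrix $X$ with $K$ columns and $x=(M-P)L$ entries. Given the queries, the answer of server $n$ is equivalent to $(\mathbf v^\top X\mathbf g_n)_{\mathbf v\in\mathcal V_n}$, where the subspace $\mathcal V_n$ depends only on its own query. Let $d$ be the mean of $\dim\mathcal V_i$, and let $d'$ be the mean of $\dim(\mathcal V_i+\mathcal V_j)-\dim\mathcal V_i$. The means are over the queries and over distinct $i,j\in\cI$. By privacy, $d$ and $d'$ are the same for all requests.

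The answers of $K-1$ servers are independent. Given the contents of these servers, the vectors $X\mathbf g_i$ and $X\mathbf g_j$ of two further servers are, up to known shifts, nonzero multiples of one uniform vector. So these two answers have conditional entropy $\dim(\mathcal V_i+\mathcal V_j)$. Averaging gives $h(\cP\mid\cP)\ge Kd+d'$.

Under a request $\cP'\supseteq[M]\setminus\cP$, the answers of $\cI$ determine $X$, so $x\le N'd$. Alternatively, first reveal $\mathbf v^\top X$ for all $\mathbf v\in\mathcal V_i$, and then reveal the other $N'-1$ answers. This gives $x\le Kd+(N'-1)d'$. Hence
\[
h(\cP\mid\cP)\ge Kd+\frac{x-Kd}{N'-1}\ge\Bigl(\frac K{N'}+\frac{1-K/N'}{N'-1}\Bigr)x=\rho_{\rm lin}\,x .
\]
Conclude as in the proof of Theorem~\ref{thm:converse}.
\end{IEEEproof}

A gap can also occur on a fixed GRS code. The better scheme is then linear only over a subfield, like the repair schemes of Guruswami and Wootters~\cite{gw}.

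\begin{corollary}\label{cor:grs}
Let $(U,B,M,N,T,K)=(0,0,2,4,2,2)$ and $P=1$. Consider the GRS storage code $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf y,\mathbf x+\mathbf y,\mathbf x+\lambda\mathbf y)$ over $\F_{121}$, where $\lambda^2-\lambda+1=0$. The best rate on this code is $8/13$, while $\F_{121}$-linear schemes have rate at most $3/5$.
\end{corollary}
\begin{IEEEproof}
The upper bounds are Theorems~\ref{thm:converse} and~\ref{thm:linear}. We show that this code is the one in Section~\ref{sec:example}, up to invertible changes of coordinates at each server. For $f\in\F_{11}[x]$ of degree at most $3$, put $\mathbf z_n=(f(a_n),f(2a_n))^\top$. Interpolation gives $\mathbf z_3=\mathbf E_1\mathbf z_1+\mathbf E_2\mathbf z_2$ and $\mathbf z_4=\mathbf F_1\mathbf z_1+\mathbf F_2\mathbf z_2$, with the invertible matrices
\[
\mathbf E_1=\begin{pmatrix}2&10\\8&9\end{pmatrix},\quad
\mathbf E_2=\begin{pmatrix}7&4\\5&1\end{pmatrix},\quad
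\mathbf F_1=\begin{pmatrix}2&7\\7&4\end{pmatrix},\quad
\mathbf F_2=\begin{pmatrix}5&9\\4&8\end{pmatrix}.
\]
Put $\mathbf x=\mathbf E_1\mathbf z_1$ and $\mathbf y=\mathbf E_2\mathbf z_2$. Then $\mathbf z_3=\mathbf x+\mathbf y$ and $\mathbf E_1\mathbf F_1^{-1}\mathbf z_4=\mathbf x+\Lambda\mathbf y$, where
\[
\Lambda=\mathbf E_1\mathbf F_1^{-1}\mathbf F_2\mathbf E_2^{-1}=\begin{pmatrix}4&1\\9&8\end{pmatrix}.
\]
The characteristic polynomial of $\Lambda$ is $\lambda^2-\lambda+1$, which is irreducible over $\F_{11}$. So we may identify $\F_{11}^2$ with $\F_{121}$ in such a way that $\Lambda$ is multiplication by $\lambda$. The scheme of Section~\ref{sec:example} then runs on the stated code.
\end{IEEEproof}

\section{Conclusion}
For $K,T\ge2$ and $N'\ge K+T-1$, we showed that the ratio $\frac{K+T-1}{N'}$ in the rates of Sun and Zhang can be lowered by at most $\frac{K(T-1)}{N'^2}$ when $P=1$ or $P\ge\frac M2$. Folded Reed--Solomon storage achieves the whole of this gain when $P\ge\frac M2$, $(T-1)\mid N'$ and $\gcd(K,\frac{N'}{T-1})>1$.

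We have not determined the capacity outside this family. Some condition on the parameters is needed, since for $M=T=2$ and $N=N'=K+1$ the capacity found in~\cite{sj-mds} lies below our bound. For $(M,N,T,K)=(2,5,2,2)$ with $U=B=0$, the capacity lies between $20/31$~\cite{squeeze} and $25/38$. We do not claim that the single-file bound is tight for $M\ge3$. It also remains open whether GRS storage can attain the capacity of Theorem~\ref{thm:main} for $T=2$ when unresponsive or Byzantine servers are present.

\end{document}
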